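# Four Observations per Group: Optimal Distribution-Free Selection for Hierarchical Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online selection from grouped data must rely on other groups when the group being screened has little calibration data. Existing methods control the false discovery rate (FDR) in this setting, but they do not show how much power the other groups can supply. We answer this question with *Certified Hierarchical Selection* (CHS), which controls the FDR at every time, in finite samples, under hierarchical exchangeability. Suppose the groups follow any random-effects model whose mixtures are identifiable. As the number of reference groups grows, the power of CHS converges to that of the Bayes oracle, even if each reference group has only four observations and the model is unknown. This holds for every stream length, for unseen groups, for adaptive arrivals, and for delayed or selective feedback. Four is sharp: with three observations, every distribution-free procedure can be reduced to essentially the power of a coin flip. Outside this class of models, and under only a domination condition, CHS attains the largest power that any distribution-free procedure can guarantee. We extend the oracle result to an infinite stream. We also show that, when unlabeled features are available, distribution-free validity costs one label per group in the worst case, and that this cost is exponentially small for binary responses.

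## 1 Introduction

Screening programs often decide on candidates one at a time, before their responses are known, and the candidates often belong to groups. Past data then tend to be wide but shallow. Many groups have been seen a few times each, while the current group supplies a long stream.

- In *drug discovery*, a database may hold a few assays for each of many targets, and a whole library is then screened against a new target.
- In *hospital networks*, an audit may review a few records per site, and the resulting rule is applied to every admission at a new site.
- In *personal monitoring*, a study may record a few episodes per participant, while a new user generates alerts indefinitely.

Conformal selection (Jin and Candès, 2023) controls the FDR of prediction-based selections for exchangeable data. Liu et al. (2026) and Lu et al. (2026) give online versions without and with feedback. For hierarchical data, Dunn et al. (2023) and Mallick et al. (2026) construct prediction sets, and Lee and Ren (2025) construct e-values for offline selection. Our starting point is the work of Sun et al. (2026). Their Online Hierarchical Selection (OHS) averages a within-group and a between-group rank e-value and applies online e-BH (Fischer et al., 2026). They ask how to combine the two sources of evidence from data, and how to handle labels that arrive late or only for selected candidates.

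These selection methods establish validity, but they leave open what the other groups are worth. A statistician who knew the distribution of groups would learn about the current group from the stream and adapt to it. We call the best such policy the Bayes oracle. Its FDR depends on the joint law of the whole stream. One might therefore expect that, without model assumptions, it can be checked only against reference groups as long as the stream.

In this paper, we show that groups of size four are enough for a broad class of models. We develop CHS, which finds all exchangeable laws compatible with the reference groups and runs the most powerful policy that is valid under all of them. A telescoping argument bounds the error of a long policy by one-step residuals. The mean square of each residual is an expectation over four observations, so short groups can verify that it is small.

Theoretically, we prove four main results.

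1. CHS controls the FDR at every time under finite hierarchical exchangeability (Theorem 3.1).
2. For a population of order at most $r$, defined in Section 2.2, CHS attains the oracle's power from groups of size $2r+2$ (Theorem 3.3). Models with identifiable mixtures have $r=1$. The conclusion extends to an infinite stream (Theorem 4.1).
3. With groups of size $2r+1$, the best distribution-free power can be arbitrarily close to a fraction $\alpha$ of the oracle's (Theorem 3.5).
4. For every dominated population, CHS attains the best power that a distribution-free procedure can guarantee (Theorem 3.6).

The number four has a history in identification theory. Vandermeulen and Scott (2019) show that four grouped observations determine a finite mixture with linearly independent components. Newman (2026a) and Zheng and Zhou (2026) study rigidity of Gaussian exchangeable sequences, and Newman (2026b) extends determinedness to general mixing laws. The uniqueness statement implied by our argument belongs to this line of work, and we do not claim it as new. Our contribution is the theory of optimal selection with finite-sample validity.

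Section 2 sets up the problem, and Section 3 presents CHS and its guarantees. Section 4 treats infinite streams and unlabeled features. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Problem Setup

An observation is a pair $Z=(X,Y)\in\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ is a Borel subset of a Euclidean space and $\mathcal Y\subseteq\mathbb R$ is Borel. We subtract the threshold $c(X)$ from the response, so the *state* of an observation is $\theta=\mathbf 1\{Y\ge0\}$. The observation is null if $\theta=0$.

There are $K$ *reference groups* and $G$ *stream groups*. From reference group $k$ we see $m$ labeled observations and $u\ge0$ further features:
$$W_k=(Z_{k,1},\dots,Z_{k,m},X_{k,m+1},\dots,X_{k,m+u}).$$
Only Section 4.2 needs $u>0$. Stream group $g$ comes with $m_g\ge0$ labeled observations, where $m_g=0$ describes an unseen group. Then $T$ candidates arrive from the stream groups, so at most $n=T+\max_g m_g$ observations are used from each.

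The output is a nested sequence of selection sets $\mathcal R_1\subseteq\dots\subseteq\mathcal R_T$, with $\mathcal R_t\subseteq\{1,\dots,t\}$. Define
$$\mathrm{FDR}_t=\mathbb E\left[\frac{\sum_{i\in\mathcal R_t}(1-\theta_i)}{|\mathcal R_t|\vee1}\right],\qquad \mathrm{Pow}=\frac1T\,\mathbb E\left[\sum_{i\in\mathcal R_T}\theta_i\right].$$
Given $\alpha\in(0,1)$, we want to maximize power subject to $\mathrm{FDR}_t\le\alpha$ for every $t\le T$.

### 2.1 Hierarchical Streaming Data

**Assumption 1 (Hierarchical exchangeability).** Each of the $K+G$ groups contains $N\ge\max\{n,m+u\}$ observations, most of which may never be seen. The law of the array is unchanged by permuting the observations within any group, and by permuting whole groups.

**Assumption 2 (Finite protocol).** Screening consists of a bounded number of actions, each chosen from a finite set. The past actions determine which features, responses and states of the stream groups are visible. A candidate's feature is visible from its arrival onward, and its response and state are visible no earlier. The complete action sequence determines the arrival order and the sets $\mathcal R_t$. Selecting nothing is always allowed.

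Assumption 2 covers immediate decisions as well as later reconsideration of unselected candidates. Feedback may be absent, immediate, delayed, or limited to selected candidates. The arrival order may be fixed in advance, or choosing the next group may be one of the actions.

A *policy* chooses each action as a measurable function of the past actions, the visible stream data and an independent uniform seed. A *procedure* may also use the reference data.

### 2.2 Populations and the Oracle

We evaluate power in the two-layer model. A *population* $\Pi$ is a distribution over probability laws on $\mathcal Z$. Each group independently draws $P\sim\Pi$ and then draws i.i.d. observations from $P$. Assumption 1 then holds for every $N$. Write $\Pi^{(j)}=\int P^{\otimes j}\,d\Pi(P)$, and let $\Pi^W$ be the law of $W_k$. For a measure $Q$, we write $Qh=\int h\,dQ$.

A procedure is *distribution-free* if $\max_t\mathrm{FDR}_t\le\alpha$ under every population. The *oracle power* is
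$$O(\Pi)=\sup\Big\{\mathrm{Pow}(\delta;\Pi):\ \delta\text{ is a policy with }\max_{t\le T}\mathrm{FDR}_t(\delta;\Pi)\le\alpha\Big\}.$$
No distribution-free procedure exceeds $O(\Pi)$, because an oracle can simulate the reference groups from its seed.

**Definition (Order).** For $r\ge1$, a population has *order at most $r$* if the functions $P\mapsto P^{\otimes r}h$, with $h$ bounded and measurable on $\mathcal Z^r$, are dense in $L^2(\Pi)$.

Equivalently, the only $f\in L^2(\Pi)$ with $\int f(P)P^{\otimes r}d\Pi(P)=0$ is $f=0$. Suppose $P=P_\omega$ for a family with identifiable mixtures, meaning that $\int P_\omega\,d\sigma(\omega)=0$ implies $\sigma=0$ for finite signed measures $\sigma$. Then every distribution of the random effect $\omega$ gives order at most one. Examples include:

- location families whose noise has a nonvanishing characteristic function (Teicher, 1961);
- exponential families whose natural statistic has a Lebesgue density (see Barndorff-Nielsen, 1965);
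- finite families of linearly independent laws.

The main simulation model of Sun et al. (2026) has order one, since its second feature is a Gaussian location family in the group offset. Any population with $J\ge2$ atoms has order at most $J-1$, by polynomial interpolation.

## 3 Methodology

Section 3.1 defines CHS and establishes its validity. Section 3.2 determines its power.

### 3.1 Certified Hierarchical Selection

**Discretization.** Fix refining sequences of finite partitions of $\mathcal X$ and $\mathcal Y$ that generate the Borel sets. Every partition of $\mathcal Y$ separates negative from nonnegative values. We index the partitions by a level $d$ and call their elements cells. The cell of $Z$ is the pair of cells of $X$ and $Y$.

A *level-$d$ policy* uses the visible data only through their cells. Each such policy is a mixture of finitely many deterministic ones. Let $M$ be the number of possible values of $W_k$ after discretization at level $d$.

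**Confidence set.** Let $\widehat q\in\mathbb R^M$ be the vector of relative frequencies of the discretized $W_1,\dots,W_K$. Add independent Laplace noise of scale $K^{-1/2}$ to each coordinate, and call the result $\widetilde q$. Set
$$\varepsilon=\frac{2M\log(3MK)}{\sqrt K},\qquad \eta=\frac G{\sqrt K}+\frac{G^2+1}K.\tag{1}$$
Let $\mathcal E$ be the set of exchangeable laws of $N$ cells. For $\mu\in\mathcal E$, write $\mu^W$ for the induced law of the discretized $W_k$, and define
$$\mathcal C=\{\mu\in\mathcal E:\ \|\mu^W-\widetilde q\|_1\le\varepsilon\}.\tag{2}$$

**Certified policy.** Let $\mathrm{FDR}_t(\delta;\mu)$ and $\mathrm{Pow}(\delta;\mu)$ refer to stream groups drawn independently from $\mu$. Among level-$d$ policies, solve
$$\text{maximize }\ \min_{\mu\in\mathcal C}\mathrm{Pow}(\delta;\mu)\qquad\text{subject to }\ \max_{\mu\in\mathcal C}\max_{t\le T}\mathrm{FDR}_t(\delta;\mu)\le\alpha-\eta.\tag{3}$$
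If $\mathcal C$ is empty or $\eta>\alpha$, select nothing. Otherwise (3) is a feasible, compact and semialgebraic problem, so it has a measurable maximizer.

> **Algorithm 1: Certified hierarchical selection (CHS)**
>
> **Require:** Reference data $W_1,\dots,W_K$, the protocol, level $\alpha$, group size $N$, partition level $d$.
> 1. Compute the noisy histogram $\widetilde q$.
> 2. Form the set $\mathcal C$ in (2).
> 3. Solve (3) and run the resulting policy on the stream.
>
> **Ensure:** Selection sets $\mathcal R_1\subseteq\dots\subseteq\mathcal R_T$.

**Theorem 3.1 (Validity).** *Under Assumptions 1–2, for every $K$ and $d$, CHS satisfies $\mathrm{FDR}_t\le\alpha$ for all $t\le T$.*

**Remark 3.2 (Role of the noise).** Taking the worst case over a confidence set follows Berger and Boos (1994). Under finite exchangeability, the reference data can also reveal which groups were left for the stream. The noise limits this dependence, as in Dwork et al. (2015).

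### 3.2 Optimal Power

In all limits below, the protocol, $\alpha$, $m$ and $u$ are fixed and $K\to\infty$. We take $N\to\infty$, and we let $d\to\infty$ slowly enough that $\varepsilon\to0$. None of these choices depends on the population.

**Theorem 3.3 (Oracle power).** *If $\Pi$ has order at most $r$ and $m\ge2r+2$, then for every protocol and every horizon $T$,*
$$\lim_{K\to\infty}\mathrm{Pow}(\mathrm{CHS};\Pi)=O(\Pi).$$
*In particular, four observations per reference group suffice for every model with identifiable mixtures.*

The oracle combines within-group and between-group information optimally, including under delayed or selective feedback. For these populations, Theorem 3.3 therefore gives an asymptotically optimal answer to both questions of Sun et al. (2026). The order condition affects only power.

The proof rests on an inequality that holds for all populations. Consider a finite-memory computation on one group. It starts from a fixed value $s_0$, updates $s_i=\tau_i(s_{i-1},Z_i)$ in a finite set $S_i$, and returns $\ell(s_n)\in[0,1]$. Take any bounded functions $h_{i,s}$ on $\mathcal Z^r$, for $0\le i\le n$ and $s\in S_i$, with $h_{n,s}\equiv\ell(s)$. Define the residuals
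$$\xi_{i,s}(z,z')=h_{i,\tau_i(s,z)}(z')-h_{i-1,s}(z'),\qquad z\in\mathcal Z,\ z'\in\mathcal Z^r.$$

**Lemma 3.4 (Telescoping certificate).** *For every population $\Pi$,*
$$\big|\mathbb E_\Pi\,\ell(s_n)-\Pi^{(r)}h_{0,s_0}\big|\le\sum_{i=1}^n\Big\{\sum_{s\in S_{i-1}}\Pi^{(2r+2)}(\xi_{i,s}\otimes\xi_{i,s})\Big\}^{1/2}.\tag{4}$$
*If $\Pi$ has order at most $r$, the right side can be made arbitrarily small with functions $h_{i,s}$ that depend only on cells of some finite level.*

Apart from the target $\mathbb E_\Pi\ell(s_n)$, every term in (4) involves at most $2r+2$ observations, however large $n$ is. The argument is related to flat extensions of moment sequences (Curto and Fialkow, 1996) and to double sampling of Bellman residuals (Baird, 1995).

A fraction $\alpha$ of the oracle power is available without any data: select everything with probability $\alpha$, and nothing otherwise. With one observation fewer than Theorem 3.3 requires, this can be essentially the best possible.

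**Theorem 3.5 (Sharpness).** *Let $r\ge1$, $m\le2r+1$, $u=0$ and $\zeta>0$. Consider one unseen stream group without feedback, with or without reconsideration. There are a horizon $T$ and a population $\Pi$ on $\{0,1\}\times\{-1,1\}$ of order at most $r$, with $O(\Pi)>0$, such that every distribution-free procedure, for every $K$, satisfies*
$$\mathrm{Pow}\le(\alpha+\zeta)\,O(\Pi).$$

CHS remains optimal when the oracle is out of reach. Define the *guaranteed power* of a procedure $\delta$ by
$$\underline{\mathrm{Pow}}(\delta;\Pi)=\lim_{\rho\downarrow0}\ \inf\big\{\mathrm{Pow}(\delta;\Pi'):\ \mathrm{TV}(\Pi'^W,\Pi^W)\le\rho\big\}.$$
This is its worst power over populations whose reference groups look like those of $\Pi$. Let $V(\Pi)$ be the supremum of the guaranteed power over all distribution-free procedures, with any number of reference groups. These procedures may be designed with knowledge of $\Pi$.

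Call $\Pi$ *dominated* if there are probability measures $\lambda_X,\lambda_Y$ such that $P\ll\lambda_X\otimes\lambda_Y$ for $\Pi$-almost every $P$.

**Theorem 3.6 (Optimality among all procedures).** *For all $m\ge1$ and $u\ge0$, every protocol and every dominated population,*
$$\lim_{K\to\infty}\underline{\mathrm{Pow}}(\mathrm{CHS};\Pi)=V(\Pi).$$

For finitely many group types, the convergence in Theorem 3.3 has a nearly parametric rate.

**Proposition 3.7 (Rate).** *Suppose $\mathcal Z$ is finite and the cells are singletons. Let $\Pi$ have finite support and order at most $r$, with $m\ge2r+2$ and $N\ge K\ge2$. Then*
$$O(\Pi)-\mathrm{Pow}(\mathrm{CHS};\Pi)\le\frac{C\,Gn^2\log K}{\alpha\sqrt K},$$
*where $C$ depends only on $\Pi$, $|\mathcal Z|$, $m$ and $u$.*

## 4 Extensions

This section removes the finite horizon and then the order condition.

### 4.1 Selection under an Unbounded Horizon

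Consider an infinite stream from one unseen group, in either of the two settings of Sun et al. (2026). In the first, there is no feedback and candidates may be reconsidered. In the second, decisions are immediate and each state is revealed after its decision. Write $O_T(\Pi)$ for the oracle power at horizon $T$, and $\mathrm{Pow}_t$ for the power at time $t$.

On such a stream, OHS without uniform randomization makes a bounded number of selections. Its e-values are bounded by some $B$ for a fixed calibration set. Making $k$ selections requires the $k$-th largest spending weight to be at least $1/(\alpha Bk)$. This fails for large $k$ because the weights are summable.

We modify CHS as follows. Append an independent uniform coordinate to every feature, to break ties. A policy observes the first $b$ candidates without selecting. From their visible cells and its seed, it chooses a union $A$ of feature cells. It then immediately selects every later candidate with $X_t\in A$.

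Define the *gain* of the policy as $\theta_{b+1}\mathbf 1\{X_{b+1}\in A\}$. Its *loss* is zero if $A$ is empty, or if the first selection among candidates $b+1,\dots,2b$ exists and is non-null. Otherwise its loss is one. Solve (3) with expected gain and expected loss in place of power and FDR. Take $N\ge2b$, and let $b\to\infty$ with $K$.

**Theorem 4.1 (Infinite streams).** *If Assumption 1 holds for every $N$, this procedure satisfies $\mathrm{FDR}_t\le\alpha$ for every $K$ and all $t\ge1$. If $\Pi$ has order at most $r$ and $m\ge2r+2$, then*
$$\liminf_{K\to\infty}\ \lim_{t\to\infty}\mathrm{Pow}_t\ \ge\ \limsup_{T\to\infty}O_T(\Pi).$$

The limit in $t$ is taken first. For a population of order one, a fixed finite collection of groups of size four thus supports nearly optimal selection on a stream that never ends.

### 4.2 Selection under Arbitrary Populations

Features are often much cheaper than responses. If the reference groups contain enough features, no condition on the population is needed. Only the number of labels then matters, and its effect depends on the type of response.

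**Theorem 4.2 (The cost of one label).**

*(a) Suppose that, along every action sequence, each stream group reveals at most $m+u$ features, and reveals the responses or states of at most $m-1$ observations. Then $\mathrm{Pow}(\mathrm{CHS};\Pi)\to O(\Pi)$ for every population.*

*(b) Let $m\ge2$, $u\ge0$ and $\zeta>0$. Consider one stream group with $m$ labeled observations and no feedback. There are a horizon $T$, depending only on $\zeta$, and a population with real responses and $O(\Pi)>0$, such that every distribution-free procedure, for every $K$, has power at most $(\alpha+\zeta)O(\Pi)$.*

*(c) Suppose the arrival order is fixed, there is no feedback, all $m_g\le m$, and $u\ge\max\{T,m^2\}$. For every population with responses in $\{-1,1\}$,*
$$\liminf_{K\to\infty}\mathrm{Pow}(\mathrm{CHS};\Pi)\ge O(\Pi)-\frac{3T}{\alpha}\,2^{-m/2}.$$

Part (a) says that $m$ labels per reference group suffice to match an oracle that sees $m-1$ labels per stream group. Part (b) shows that the extra label cannot be dropped. Its proof uses the secret-sharing construction of Shamir (1979).

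Part (c) shows that this obstruction almost disappears for binary responses, in any feature space. Its proof uses Krawtchouk polynomials in the manner of Delsarte (1973). Bogdanov et al. (2019) prove related indistinguishability bounds for symmetric distributions on the cube. Here the conditional law of the labels given the features need not be symmetric.

## 5 Discussion

This paper determines how much power other groups can supply to distribution-free online selection. For models with identifiable mixtures, many groups of size four are asymptotically as useful as knowing the model, and validity does not depend on the model being correct. Groups of size three can be essentially useless.

The results describe statistical limits, and we report no experiments. Problem (3) grows at least exponentially with the horizon, and we prove a rate only for finitely many group types on a finite space. The power results also treat each group as large, although little of it is observed.

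Future work could use (4) directly to audit a fitted finite-memory policy, which would avoid solving (3). Another direction is to find sharp rates for continuous random effects.

## A Proofs for CHS

### A.1 Proof of Theorem 3.1

We first record a concentration bound. Let $q$ be the normalized histogram of at least $K$ independent variables with $M$ possible values, and let $L$ be the Laplace noise vector. Put $x=\log(3MK)\ge1$. By Hoeffding's inequality, a coordinate of $q-\mathbb Eq$ exceeds $x/\sqrt K$ in absolute value with probability at most $2e^{-2x^2}$. For a coordinate of $L$ this probability is $e^{-x}$. Hence
$$\mathbb P\big(\|q+L-\mathbb Eq\|_1>\varepsilon\big)\le3Me^{-x}=1/K.\tag{A.1}$$

We may assume $\eta\le\alpha$. By Assumption 1, it suffices to fix a discretized array with $K'=K+G$ blocks and to generate the data by random permutations. Permute each block $j$ independently, obtaining $B_j$ with an exchangeable law $\nu_j$. Then assign the blocks to the groups uniformly at random. Let $I$ be the tuple of blocks assigned to the stream, let $D=(B_j)_{j\in I}$, and set
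$$\mu^*=\frac1{K'}\sum_{j=1}^{K'}\nu_j\in\mathcal E.$$

Replace each $B_j$ with $j\in I$ by an independent copy. Let $\bar q$ be the histogram of the $W$-parts of the resulting $K'$ blocks. Conditional on $(I,D)$, this is a histogram of independent draws, one from each $\nu_j^W$. Thus $\bar q$ is independent of $D$ and has mean $(\mu^*)^W$. Moreover, $\|\bar q-\widehat q\|_1\le2G/K'$.

Shifting $L$ by a vector $v$ changes its law by at most $\sqrt K\|v\|_1/2$ in total variation. Therefore the law of $(\widetilde q,D)$ is within $G/\sqrt K$ of the law of $(\bar q+L,D)$. Comparing sampling with and without replacement shows that the law of $D$ is within $G^2/K$ of $(\mu^*)^{\otimes G}$.

The false discovery proportion lies in $[0,1]$. At a cost of $G/\sqrt K+G^2/K$, we may therefore suppose that $\widetilde q=\bar q+L$ and that $D\sim(\mu^*)^{\otimes G}$ independently. By (A.1), $\mu^*\in\mathcal C$ with probability at least $1-1/K$. On this event, (3) bounds the conditional FDR by $\alpha-\eta$. The three error terms sum to $\eta$. ∎

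### A.2 Preliminary Lemmas

Fix a population $\Pi$. When a law on the original space is compared with a law on cells, it is understood to be discretized. Define
$$\mathcal B_K=\{\mu\in\mathcal E:\ \|\mu^W-\Pi^W\|_1\le3\varepsilon\}.$$

**Lemma A.1.** *Let $x\ge0$. Suppose a level-$d$ policy has $\max_t\mathrm{FDR}_t\le\alpha+x$ and $\mathrm{Pow}\ge y$ under every $\mu\in\mathcal B_K$. Then for every population $\Pi'$ with $\mathrm{TV}(\Pi'^W,\Pi^W)\le\varepsilon/2$,*
$$\mathrm{Pow}(\mathrm{CHS};\Pi')\ge y-\frac{x+\eta}\alpha-\frac1K.$$

*Proof.* The claim is trivial if $\eta>\alpha$. By (A.1), the set $\mathcal C$ contains the discretized $\Pi'^{(N)}$ with probability at least $1-1/K$. On this event, $\mathcal C\subseteq\mathcal B_K$.

Run the given policy with probability $(\alpha-\eta)/(\alpha+x)$, and select nothing otherwise. This mixture is feasible in (3), with objective value at least $y-(x+\eta)/\alpha$. The stream is independent of the reference data, so on the same event the conditional power of CHS is at least the optimal value of (3). ∎

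**Lemma A.2.** *For every $\zeta>0$, some policy of finite level has $\max_t\mathrm{FDR}_t\le\alpha+\zeta$ and $\mathrm{Pow}\ge O(\Pi)-\zeta$ under $\Pi$.*

*Proof.* Take a feasible policy with power at least $O(\Pi)-\zeta/2$. For each sequence of past actions, the indicator of each next action is a function of the seed and a fixed set of visible coordinates. Replace it by its conditional expectation, under $\Pi$, given the seed and the level-$d_0$ cells of those coordinates.

These conditional expectations are the action probabilities of a level-$d_0$ policy. By martingale convergence, they converge in $L^1$ to the original indicators as $d_0\to\infty$. Given the seed and data, the probability of a complete action sequence is a finite product of them. There are finitely many sequences, so the power and all $\mathrm{FDR}_t$ converge. ∎

For $\mu\in\mathcal E$, let $\mu^{(j)}$ be its marginal on $j$ cells. Let $\Lambda_\mu$ be the law of the empirical distribution of the $N$ cells, which is a population on the cell space. Comparing sampling with and without replacement gives the bound of Diaconis and Freedman (1980):
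$$\mathrm{TV}\big(\mu^{(j)},\Lambda_\mu^{(j)}\big)\le j^2/N,\qquad j\le N.\tag{A.2}$$

### A.3 Proof of Lemma 3.4

Let $Z'$ consist of $r$ further observations from the same group. Since $h_{n,s}\equiv\ell(s)$,
$$\ell(s_n)-h_{0,s_0}(Z')=\sum_{i=1}^n\xi_{i,s_{i-1}}(Z_i,Z').$$
Given $P$, the value $s_{i-1}$ is independent of $(Z_i,Z')$. The conditional mean of the $i$-th term is therefore a convex combination of the numbers $P^{\otimes(r+1)}\xi_{i,s}$. Its absolute value is at most $\{\sum_s(P^{\otimes(r+1)}\xi_{i,s})^2\}^{1/2}$. Inequality (4) now follows from Jensen's inequality and the identity
$$\int\big(P^{\otimes(r+1)}\xi\big)^2d\Pi(P)=\Pi^{(2r+2)}(\xi\otimes\xi).$$

Next suppose $\Pi$ has order at most $r$. For bounded $h$ and $h'$,
$$\|P^{\otimes r}h-P^{\otimes r}h'\|_{L^2(\Pi)}\le\|h-h'\|_{L^2(\Pi^{(r)})}.$$
Functions of finite level are dense in $L^2(\Pi^{(r)})$, so they suffice in the definition of order.

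Let $v_{i,s}(P)$ be the expected output under $P$ when the computation is started from $s$ after step $i$. Then $v_{n,s}=\ell(s)$ and
$$v_{i-1,s}(P)=\sum_{s'\in S_i}P\{\tau_i(s,Z)=s'\}\,v_{i,s'}(P).$$
Given $\zeta>0$, choose $h_{i,s}$ of finite level so that the errors $e_{i,s}=P^{\otimes r}h_{i,s}-v_{i,s}$ have $L^2(\Pi)$ norm at most $\zeta$. By the recursion,
$$P^{\otimes(r+1)}\xi_{i,s}=\sum_{s'\in S_i}P\{\tau_i(s,Z)=s'\}\,e_{i,s'}-e_{i-1,s}.$$
This has norm at most $(|S_i|+1)\zeta$. The right side of (4) is therefore at most a fixed multiple of $\zeta$. ∎

### A.4 Proof of Theorem 3.3

We show that for every fixed level $d_0$, every fixed $j$, and every $[0,1]$-valued function $\ell$ of the level-$d_0$ cells of $j$ observations,
$$\sup_{\mu\in\mathcal B_K}\big|\mu^{(j)}\ell-\Pi^{(j)}\ell\big|\longrightarrow0.\tag{A.3}$$

Apply Lemma 3.4 with $j$ steps, taking $s_i$ to be the list of the first $i$ cells. Choose functions $h_{i,s}$ of finite level that make the right side of (4) at most $\zeta$ under $\Pi$. For large $K$, all these functions depend only on level-$d$ cells, so (4) also applies to $\Lambda_\mu$.

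The functions $h_{0,s_0}$ and $\xi_{i,s}\otimes\xi_{i,s}$ are fixed and bounded, and each involves at most $m$ observations. By (A.2) and the definition of $\mathcal B_K$, their expectations under $\Lambda_\mu$ converge to those under $\Pi$, uniformly over $\mu\in\mathcal B_K$. Applying (4) to both populations gives
$$\limsup_{K\to\infty}\sup_{\mu\in\mathcal B_K}\big|\Lambda_\mu^{(j)}\ell-\Pi^{(j)}\ell\big|\le2\zeta.$$
Using (A.2) again and letting $\zeta\downarrow0$ proves (A.3).

Now take the policy of Lemma A.2, of level $d_0$. There are finitely many strings of $n$ cells at that level. By (A.3), the law of the discretized stream groups under $\mu$ converges in total variation to their law under $\Pi$, uniformly over $\mathcal B_K$. For large $K$, Lemma A.1 thus applies with $x=2\zeta$ and $y=O(\Pi)-2\zeta$.

Since $\zeta$ is arbitrary, $\liminf_K\mathrm{Pow}(\mathrm{CHS};\Pi)\ge O(\Pi)$. The matching upper bound holds because CHS is distribution-free. ∎

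### A.5 Proof of Theorem 3.5

Let $P^+$ be the law with $X=0$ and $Y=1$. For $a\in[0,1]$, let $P_a^-$ be the law with $X\sim\mathrm{Bernoulli}(a)$ and $Y=-1$. Fix a small $p>0$ and put
$$\nu'=(1-p)\delta_0+p\,\mathrm{Unif}[0,1].$$
Let $\nu$ be the $(r+1)$-point Gauss quadrature measure of $\nu'$. It has positive weights on $r+1$ distinct points of $(0,1)$, and it shares the moments of $\nu'$ up to degree $2r+1$.

Under $\Pi$, a group has law $P^+$ with probability $p$. Otherwise it has law $P_a^-$ with $a\sim\nu$. Define $\Pi'$ in the same way from $\nu'$.

The functions $P(Y=1)$, $P(Y=-1)$ and $P(X=1)^j$ for $1\le j\le r$ span all functions on the $r+2$ atoms of $\Pi$, by the Vandermonde determinant. Hence $\Pi$ has order at most $r$. Under $P_a^-$, the probability of any outcome of $m$ observations is a polynomial in $a$ of degree at most $m$. Hence $\Pi^W=\Pi'^W$.

Consider any distribution-free procedure. Let $\beta$ be its probability of selecting anything when all $T$ stream features equal zero. This probability averages over the reference data and the seed, so it is the same under both populations. Under $\Pi'$, the stream has law $P_0^-$ with probability $(1-p)^2$. Therefore $(1-p)^2\beta\le\alpha$. Under $\Pi$, true selections come only from $P^+$, so
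$$\mathrm{Pow}\le p\beta\le\frac{p\alpha}{(1-p)^2}.$$

The oracle can observe the first $b=\lceil\sqrt T\rceil$ features and, if all are zero, select every later candidate. Its FDR is at most $(1-a_{\min})^b$ at every time, where $a_{\min}>0$ is the smallest atom of $\nu$. For large $T$ this is at most $\alpha$, so $O(\Pi)\ge p(1-b/T)$. Taking $p$ small and then $T$ large completes the proof. ∎

### A.6 Proof of Theorem 3.6

Since CHS is distribution-free, its guaranteed power is at most $V(\Pi)$. For the converse, fix a distribution-free procedure $\delta$ that uses $K_0$ reference groups.

To *lift* a feature cell, draw a point from $\lambda_X$ conditioned on that cell. If the cell has measure zero, use a fixed point in it. Lift response cells in the same way with $\lambda_Y$, using independent draws throughout. Lifting preserves states. Let $\Pi_\mu$ be the population obtained by lifting $\Lambda_\mu$.

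The law $\Pi^W$ has a density with respect to a product of copies of $\lambda_X$ and $\lambda_Y$. Discretizing and then lifting replaces this density by its conditional expectation given the cells. That conditional expectation converges to the density in $L^1$ as $d\to\infty$. Together with (A.2), this gives
$$\rho_K:=\sup_{\mu\in\mathcal B_K}\mathrm{TV}(\Pi_\mu^W,\Pi^W)\longrightarrow0.$$

Define a level-$d$ policy that simulates $K_0$ reference groups from $\Pi$, lifts the stream cells as they become visible, and runs $\delta$. Under $\mu\in\mathcal B_K$, the simulated and lifted data are within total variation distance $K_0\rho_K+Gn^2/N$ of data generated entirely from $\Pi_\mu$.

The procedure $\delta$ is valid under $\Pi_\mu$. Uniformly over $\mathcal B_K$, the new policy therefore has FDR at most $\alpha+o(1)$ and power at least $\underline{\mathrm{Pow}}(\delta;\Pi)-o(1)$. Lemma A.1 covers a neighborhood of $\Pi^W$, so it gives
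$$\liminf_{K\to\infty}\underline{\mathrm{Pow}}(\mathrm{CHS};\Pi)\ge\underline{\mathrm{Pow}}(\delta;\Pi).$$
Take the supremum over $\delta$ and $K_0$. ∎

### A.7 Proof of Proposition 3.7

Regard the atoms $p_1,\dots,p_J$ of $\Pi$ as probability vectors. By the order condition, there are polynomials $e_j$ of degree at most $r$ with $e_j(p_l)=\mathbf 1\{j=l\}$. Replacing $e_J$ by $1-\sum_{j<J}e_j$, we may assume $\sum_je_j=1$. Then
$$\Psi(p):=\sum_je_j(p)^2\|p-p_j\|_2^2\ \ge\ \frac1J\min_j\|p-p_j\|_2^2.$$
The polynomial $\Psi$ has degree at most $2r+2$ and vanishes at the atoms.

Let $F(p)$ be the probability that $n$ independent draws from $p$ form a string in a given set. On the simplex, its first and second partial derivatives are bounded by $n$ and $n^2$. Define the Hermite interpolant
$$\widetilde F(p)=\sum_je_j(p)^2\Big[F(p_j)+\big\{\nabla F(p_j)-2F(p_j)\nabla e_j(p_j)\big\}^{\top}(p-p_j)\Big].$$
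It has degree at most $2r+1$ and coefficients bounded by $Cn$. It agrees with $F$ in value and gradient at every atom. Taylor's theorem at the nearest atom gives $|F-\widetilde F|\le Cn^2\Psi$ on the simplex.

The integral of a monomial of degree at most $m$ is the probability of an event involving $m$ observations. Hence, for any population $\Lambda$,
$$\Big|\int F\,d(\Lambda-\Pi)\Big|\le\Big|\int\widetilde F\,d(\Lambda-\Pi)\Big|+Cn^2\int\Psi\,d(\Lambda-\Pi)\le C'n^2\,\mathrm{TV}\big(\Lambda^{(m)},\Pi^{(m)}\big).$$

Take $\Lambda=\Lambda_\mu$ and use (A.2). For every policy and every $\mu\in\mathcal B_K$, the power and FDR under $\mu$ differ from their values under $\Pi$ by at most $C''Gn^2(\varepsilon+1/N)$. Apply Lemma A.1 to policies approaching the oracle power and substitute (1). Here $\eta\le3G/\sqrt K$ if $G\le\sqrt K$, and the claim is trivial otherwise. ∎

## B Proofs for the Extensions

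### B.1 Proof of Theorem 4.1

**Validity.** The proof of Theorem 3.1 applies to any loss in $[0,1]$, so the expected loss is at most $\alpha$. Fix $t>b$. Condition on the reference data, the procedure's randomization, the first $b$ candidates, and the unordered collection of candidates $b+1,\dots,t$. The order of that collection is uniform, so the first selected candidate is uniform among those selected. Therefore
$$\mathrm{FDR}_t=\mathbb P(\text{a first selection occurs by time }t\text{ and is null}).$$
This event implies that the loss equals one, so $\mathrm{FDR}_t\le\alpha$. Exchangeability also shows that $\mathrm{Pow}_t$ equals $(1-b/t)$ times the expected gain.

**Reduction of the oracle to acceptance sets.** The appended uniform coordinate changes neither the order of $\Pi$ nor $O_T(\Pi)$. Let $H$ be the law, under $P$, of the visible part of one observation. This part is $X$ without feedback and $(X,\theta)$ with feedback. Put
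$$\lambda(H,x)=\mathbb P(\theta_1=0\mid H,X_1=x).$$
Let $\Gamma_H(\rho)$ be the integral over $[0,\rho]$ of the quantile function of $\lambda(H,X)$ given $H$. Thresholding $\lambda$, with ties broken by the uniform coordinate, gives a set $A(H,\rho)$ of feature probability $\rho$ on which $\lambda$ integrates to $\Gamma_H(\rho)$.

Take a feasible oracle policy at horizon $T$, and define
$$\rho=\frac{|\mathcal R_T|}T,\qquad v=\frac1T\sum_{i\in\mathcal R_T}(1-\theta_i),\qquad\bar v=\frac1T\sum_{i\in\mathcal R_T}\lambda(H,X_i).$$
Without feedback, $\bar v$ is the conditional mean of $v$ given $H$, the features and the seed. With feedback and immediate decisions, $v-\bar v$ is an average of bounded martingale differences, so $\mathbb E|v-\bar v|\le T^{-1/2}$.

In both settings, $T\bar v$ is at least the sum of the $\rho T$ smallest values of $\lambda(H,X_i)$. Thus $\bar v\ge\Gamma_H(\rho)-\Delta_T$, where $\Delta_T$ is the $L^1$ distance between the empirical and conditional quantile functions of these values. This equals the $L^1$ distance between their distribution functions on $[0,1]$, so $\mathbb E\Delta_T\le T^{-1/2}$. For any $\kappa>0$, it follows that
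$$\mathbb E\Big[\frac{\Gamma_H(\rho)}\rho\mathbf 1\{\rho\ge\kappa\}\Big]\le\alpha+\frac2{\kappa\sqrt T},\qquad
\mathbb E\big[\{\rho-\Gamma_H(\rho)\}\mathbf 1\{\rho\ge\kappa\}\big]\ge\mathrm{Pow}-\kappa-\frac2{\sqrt T}.$$

Consider the rule that is told $H$ and draws $\rho$ from its conditional law given $H$. It uses $A=A(H,\rho)$ if $\rho\ge\kappa$, and $A=\varnothing$ otherwise. On fresh candidates, the first expectation above is the probability that its first selection is null. The second is its expected gain.

Write $O^*=\limsup_TO_T(\Pi)$ and fix $\zeta>0$. Choose $\kappa$ small, then a suitable large $T$ and a nearly optimal policy, so that these two quantities are at most $\alpha+\zeta$ and at least $O^*-\zeta$. Choose $w$ with $(1-\kappa)^w\le\zeta$. If the loss is computed on a window of $w$ fresh candidates, its expectation is at most $\alpha+2\zeta$.

**Finite approximation.** The law $H$ is almost surely a function of the visible parts of an infinite sample from the group. By martingale convergence, the events $\{A\ne\varnothing\}$ and $\{X\in A\}$ can be approximated in probability by events of some finite level $d_0$. The approximating events depend on the seed and on $b_0$ members of that sample, and the second also depends on the cell of the fresh feature $X$.

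Use the second approximating event as the acceptance set when the first occurs, and use the empty set otherwise. Take $b_0$ and $d_0$ large. Outside an event of probability $\zeta$, the approximations are then correct both for $\{A\ne\varnothing\}$ and for all $w$ window candidates. The new rule has expected loss at most $\alpha+3\zeta$ and expected gain at least $O^*-2\zeta$.

This rule is available to CHS once $b\ge\max\{b_0,w\}$ and $d\ge d_0$. Lengthening the window from $w$ to $b$ can only reduce its loss. Its gain and its window-$w$ loss depend on only $b_0+w$ cells. By exchangeability and (A.3), both bounds hold up to $o(1)$ uniformly over $\mathcal B_K$. Apply Lemma A.1 with loss and gain in place of FDR and power, and let $\zeta\downarrow0$. ∎

### B.2 Proof of Theorem 4.2

**Part (a).** Take the policy of Lemma A.2. Its power and each $\mathrm{FDR}_t$ are finite linear combinations of terms
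$$\mathbb E\big[\mathbb P(a\mid D)\,\mathbf 1\{\theta_i=j\}\big].$$
Here $D$ is the stream data, $a$ is a complete action sequence, $i$ is a candidate selected under $a$, and $j\in\{0,1\}$.

Within each group, the integrand involves at most $m+u$ observations, and the responses of at most $m$ of them. By exchangeability, its expectation under $\mu^{\otimes G}$ is a continuous function of $\mu^W$ at the policy's level. It therefore converges to its value under $\Pi$, uniformly over $\mathcal B_K$. Lemma A.1 gives the lower bound, and Theorem 3.1 gives the upper bound.

**Part (b).** Let $Q$ be a large prime. Features are uniform on the field $\mathbb F_Q$. Each group has a function $\omega:\mathbb F_Q\to\mathbb F_Q$, and its responses are $Y=\iota(\omega(X))$. Here $\iota$ is a fixed injection into $\mathbb R$, and a fraction $p$ of its values are nonnegative.

Under $\Pi$, the function $\omega$ is a uniform polynomial of degree less than $m$. Under $\Pi'$, it is a uniform function. In both cases, its values at any $m$ distinct points are independent and uniform. Everything a procedure sees therefore has the same law under the two populations.

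Let $E$ be the event that the $m+T$ features of the stream group are distinct. Then $\mathbb P(E^c)\le e:=(m+T)^2/Q$. Under $\Pi'$ and on $E$, each candidate is null with probability $1-p$, independently of everything seen. Validity under $\Pi'$ thus gives
$$\mathbb P(\mathcal R_T\ne\varnothing,\,E)\le\frac\alpha{1-p}.$$
Under $\Pi$ and given $E$, the candidate states are pairwise independent $\mathrm{Bernoulli}(p)$ variables, because $m\ge2$. Their average has mean absolute deviation at most $T^{-1/2}$. Hence, under $\Pi$,
$$\mathrm{Pow}\le\frac{p\alpha}{1-p}+T^{-1/2}+e.$$

Whenever its $m$ labeled features are distinct, the oracle recovers $\omega$ by interpolation and selects exactly the non-nulls. Thus $O(\Pi)\ge p-e$. Choose $p_0$ small, then $T$ large, and finally $Q$ large with $p\in[p_0,2p_0]$.

**Part (c).** Take the policy of Lemma A.2, of level $d_0$, and any sequence $\mu_K\in\mathcal B_K$. Put $N_0=m+u$. Every subsequence has a further subsequence along which the level-$d_0$ law of the first $N_0$ observations converges. The limit $\mu$ is exchangeable and satisfies $\mu^W=\Pi^W$. In particular, its responses lie in the two cells containing $-1$ and $1$, which we identify with those values.

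We claim that the laws of all $N_0$ feature cells together with any $m+1$ responses, under $\mu$ and under $\Pi$, are within total variation distance
$$\beta=2^{(1-m)/2}.$$

Condition on the vector $x$ of feature cells, which has the same law in both cases. Let $\sigma_x$ be the difference of the two conditional laws on $\{-1,1\}^{N_0}$, so that $\|\sigma_x\|_1\le2$. For a set $S$ of positions, write
$$\widehat\sigma_x(S)=\sum_y\sigma_x(y)\prod_{i\in S}y_i.$$
By exchangeability and $\mu^W=\Pi^W$, this coefficient vanishes whenever $|S|\le m$. For $|S|=m+1$, the total variation distance between the two conditional marginals on $S$ is therefore $|\widehat\sigma_x(S)|/2$.

Let $\operatorname{dist}$ denote Hamming distance. Averaging over sets of size $m+1$ gives
$$\operatorname*{avg}_{|S|=m+1}\widehat\sigma_x(S)^2=\sum_{y,y'}\sigma_x(y)\sigma_x(y')\,\phi\big(\operatorname{dist}(y,y')\big),\tag{B.1}$$
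where
$$\phi(j)=\binom{N_0}{m+1}^{-1}\sum_{i=0}^{m+1}(-1)^i\binom ji\binom{N_0-j}{m+1-i}.$$
The polynomial $\phi$ has degree $m+1$ and leading coefficient $(-2)^{m+1}/\prod_{i=0}^m(N_0-i)$.

For fixed $y'$, a polynomial of degree at most $m$ in $\operatorname{dist}(y,y')$ has degree at most $m$ in $y$. It therefore sums to zero against $\sigma_x$. In (B.1), we may thus replace $\phi$ by any polynomial of degree $m+1$ with the same leading coefficient.

Use the corresponding multiple of the monic Chebyshev polynomial on $[0,N_0]$. That monic polynomial has maximum absolute value $2(N_0/4)^{m+1}$ on the interval. We obtain
$$\operatorname*{avg}_{|S|=m+1}\widehat\sigma_x(S)^2\le4\cdot2^{-m}\prod_{i=0}^m\Big(1-\frac i{N_0}\Big)^{-1}\le4\beta^2.$$
The last step uses $N_0\ge m(m+1)$, which gives $\prod_i(1-i/N_0)\ge1/2$. By Cauchy–Schwarz, the conditional total variation distance is at most $\beta$ on average over $S$. After integrating over $x$, the distance is the same for every $S$ by exchangeability. This proves the claim.

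The false discovery proportion is a sum of at most $T$ terms in $[0,1]$, one for each candidate. Each term involves at most $m+1$ responses from that candidate's group and at most $m$ from every other group. Hence each $\mathrm{FDR}_t$ differs between $\mu$ and $\Pi$ by at most $T\beta$, and the power differs by at most $\beta$.

This holds for every subsequential limit, so it holds up to $o(1)$ uniformly over $\mathcal B_K$. Applying Lemma A.1 and letting $\zeta\downarrow0$ in Lemma A.2 gives
$$\liminf_{K\to\infty}\mathrm{Pow}(\mathrm{CHS};\Pi)\ge O(\Pi)-\beta-\frac{T\beta}\alpha\ge O(\Pi)-\frac{3T}\alpha\,2^{-m/2}.\qquad∎$$
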